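# Pursuit-Evasion Without Convexity, with Nearly Tight Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Dworkin, Kearns and Nevmyvaka (2014) showed how to compete with experts who move in short steps through a convex region. We determine what their guarantee becomes without convexity. Suppose that payoffs are bounded, that payoffs and expert paths are fixed in advance, and that any state can be reached from any other in $D$ moves. For each fixed $n\ge3$, with $k\ge2$ experts and $T\ge4D$ rounds, the minimax regret on the worst subset of $\mathbb R^n$ is

$$\min\{T,\;D^{(n+1)/4}\sqrt{T\log k}\},$$

up to factors polylogarithmic in $D$. On the worst undirected graph with $N$ states, where waiting is allowed and $\log N\ll D\le N$, it is $\min\{T,(ND)^{1/4}\sqrt{T\log k}\}$, up to factors polylogarithmic in $N$. The lower bounds hold for all randomized algorithms, and the hard regions are subsets of a lattice. The upper bounds use a randomized pursuit strategy, which we do not claim is computationally efficient.

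## 1. Introduction

In the state-based version of prediction with expert advice, an algorithm cannot change experts at will. Payoffs depend on position, so it must first reach the new expert, who keeps moving and is just as fast. Dworkin et al. (2014) handle this by pairing a learner that rarely switches with a pursuit strategy. In a convex region that takes $D$ moves to cross, their pursuit lasts $O(D^2)$ rounds. With a retuned learning rate, this gives regret $O(D\sqrt{T\log k})$.

They observe that the method extends to any domain where pursuit is possible, and they ask about finite state machines. Since the experts' paths are fixed in advance, a pursuer can always guess where an expert will be. The real question is how much the shape of the state space can cost.

We answer this, up to logarithms, for undirected graphs and for regions of fixed dimension $n\ge3$. The worst-case price of a switch is $\sqrt{ND}$ on a graph with $N$ states and diameter $D\gg\log N$. In $\mathbb R^n$ it is $D^{(n+1)/2}$. Thus the $D^2$ price is achievable in every region of $\mathbb R^3$, convex or not, and some regions require it. From dimension four on, no algorithm can achieve it in general.

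The lower bound sends experts along random routes through a network of long wires. Capture there is always possible, so we show that every attempt loses at least as much payoff in expectation as it can win. For the upper bound, the pursuer imitates a clairvoyant who runs backwards along the evader's future path. They meet halfway, so the pursuer pays for only half of the relevant entropy.

## 2. Related Work

Emek et al. (2020) give a general reduction from stateful learning to randomized chasing, with lower bounds in a model whose transitions may change over time. Our Lemma 1 is the reduction used by them and by Dworkin et al. Our concern is the chasing cost that a fixed geometry can force.

Adler et al. (2003) catch an oblivious evader on any connected graph in expected time $O(N\log D)$, without seeing it. Komarov and Winkler (2013) catch a visible random walker in expected time $N+o(N)$.

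The closest work to our upper bound is Erde's (2026) proof of the weak Meyniel conjecture on the number of cops needed to catch a robber. There a cop maintains a random prediction of a random robber's future position, and the analysis tracks relative entropy. We use both devices and claim no priority for them. Our contribution is the joint dependence of the capture time on $N$ and $D$. Even if $\sqrt N$ cops could always finish in $D$ rounds, imitating a random one would give only $D\sqrt N$, rather than $\sqrt{ND}$.

Our lower bound adapts the cop weights of Bollobás et al. (2013) and Bradshaw et al. (2020). The latter also consider subdivided graphs. We charge the growth of these weights to lost payoff. The lattice construction is an equal-length version of the network embedding of Kolmogorov and Barzdin (1967), using classical permutation routing (Beneš, 1965).

## 3. Preliminaries

We consider two kinds of state space $S$.

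- **Graph case.** $S$ is a finite undirected graph. A move follows an edge or stays put.
- **Euclidean case.** $S$ is any subset of $\mathbb R^n$. As in Dworkin et al., a move goes to any point of $S$ within distance $\epsilon$.

The *travel diameter* is the largest number of moves needed to get from one state to another. For a convex region of diameter $d$ it is $\lceil d/\epsilon\rceil$.

The algorithm and $k\ge2$ experts start at the same state. In each of $T$ rounds the experts move, the algorithm sees them and moves, and Nature reveals a payoff in $[-b,b]$ for every state-action pair. The experts' paths and all payoffs are fixed before play. Regret is the best expert's total payoff minus the algorithm's.

Let $\mathcal R(S)$ be the minimax expected regret over randomized algorithms that know $S$, $k$ and $T$. Put

$$\Psi(C)=b\min\{T,\sqrt{CT\ln k}\}.$$

The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log N$ in the graph case. In the Euclidean case they hide powers of $\log D$, with constants and exponents depending on $n$. They never hide dependence on $T$ or $k$. Entropy is measured in nats.

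A pursuer faces a fixed, unknown path $X_0,X_1,\dots$, and sees $X_t$ before its own move in round $t$. It *captures* by moving to $X_t$. All our pursuers do so whenever they can.

**Lemma 1.** *Suppose some strategy captures in expected time at most $C\ge1$, from every start and against every path. Then $\mathcal R(S)=O(\Psi(C))$.*

*Proof.* For fixed losses in $[0,1]$ and $\eta\le1/2$, the shrinking dartboard algorithm (Geulen et al., 2010) has expected regret at most $\eta T+(\ln k)/\eta$. It switches experts at most $\eta T$ times in expectation. Run it on the experts' rescaled payoffs. After each switch, pursue the new expert with fresh randomness, and then copy its moves. The expected regret is at most

$$2b\big((C+1)\eta T+(\ln k)/\eta\big).$$

Take $\eta=\sqrt{\ln k/(CT)}$. If this exceeds $1/2$, the bound $2bT$, which always holds, suffices. □

## 4. Main Algorithm

Let $S$ have travel diameter $D\ge1$. We choose $N$ *landmarks* in $S$ and a map $\pi$ from states to landmarks. The pursuer samples the evader every $h$ rounds, and picks a destination every $h'$ rounds. Let $g=\lceil2\ln(ND)\rceil+g_0$, where $g_0$ is a large absolute integer constant.

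- In the graph case, every state is its own landmark, and $h=h'=K=1$.
- In the Euclidean case, cut space into cubes of diameter $\epsilon$ and choose one landmark in each cube that meets $S$. Let $\pi(x)$ be the landmark in the cube of $x$. Set $h=2g^3$ and $h'=h+2$. Let $K$ be the largest number of landmarks in a ball of radius $(4h+2)\epsilon$. Then $N=O_n(D^n)$ and $K=O_n(h^n)$.

In both cases $K\le N$ and $\gamma:=h'/h-1\le g^{-3}$. Set

$$\ell=\lceil D/h'\rceil,\qquad L=g^2\ell,\qquad m=gL.$$

The *samples* are $y_s=\pi(X_{sh})$. Consecutive samples are at most $h'$ moves apart. *Phase* $p\ge0$ consists of rounds $ph'+1,\dots,(p+1)h'$, so $\ell$ phases suffice to cross $S$.

A landmark *covers* $y$ if it is within one move of every state in $\pi^{-1}(y)$. Each landmark covers itself, and in the graph case also its neighbors. The pursuer has an *ambush* if, at the end of some round $sh-1$, it stands on a landmark covering $y_s$. An ambush gives capture in the next round.

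The *visit number* of sample $s$ is $j_s=|\{s'\le s:y_{s'}=y_s\}|$. Call a path *repetitive* if at least $g\ell$ indices $s\le m$ have $j_s\ge3$. We give one strategy for repetitive paths and another for the rest.

**Algorithm 1** Pursuit subroutine

```
repeat until capture
    reset the clock to 0
    toss a fair coin to choose the strategy of Lemma 2 or Lemma 4
    run that strategy for 3mh' + 1 rounds
```

### 4.1. Repetitive Paths

**Lemma 2.** *There is a strategy that captures every repetitive path by round $mh$ with probability at least $1/(2g^2)$.*

*Proof.* Define a tracker that spends the first $\ell$ phases walking to $y_0$. For $p\ge\ell$, let $z_p$ be its landmark at time $ph'$. Among the samples taken by that time, it finds the last index $s$ with $y_s=z_p$. If sample $s+1$ has also been taken, it travels to $y_{s+1}$ during phase $p$. Otherwise it stays.

The pursuer chooses a uniform integer $p\in[\ell,mh/h']$, imitates the tracker until time $ph'$, and then waits. There are at most $m$ choices, and at least $m-\gamma m-\ell\ge m-2\ell$. Call $p$ *bad* if no $s\le m$ with $sh>ph'$ has $y_s=z_p$. Every other choice gives an ambush.

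Fix a landmark $v$, and let $f$ be the last index at most $m$ with $y_f=v$. A bad $p$ with $z_p=v$ has $ph'\ge fh$. There are two possibilities.

1. $ph'\ge(f+1)h$. The tracker then leaves for $y_{f+1}$ and afterwards visits only samples with indices above $f$. So at most one $p$ is of this kind.
2. $fh\le ph'<(f+1)h$. At most one $p$ is of this kind, since $h'\ge h$. There is none if $v$ is sampled only once, since $z_p=v$ then forces $ph'\ge fh+h'$.

Summing over $v$, the number of bad choices is at most $|\{s\le m:j_s\le2\}|\le m+1-g\ell$. At least $(g-3)\ell$ choices therefore succeed, out of at most $g^3\ell$. □

### 4.2. Other Paths

We first bound the cost of imitating a player who knows the future. Below, $F_p$ is the information available at stage $p$, and $Z_p$ is that player's decision.

**Lemma 3.** *Let $F_0,\dots,F_P$ be finitely valued random variables, each a function of the next. Let $Z_0,\dots,Z_{P-1}$ be discrete random variables, and let $Z_{-1}$ be constant. Suppose $(F_P,Z_{P-1})$ lies in a set $\mathcal G$ with probability at least $1-\delta$, and put*

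$$\mathcal I=\sum_{p<P}I(Z_p;F_{p+1}\mid F_p).$$

*There is a randomized rule choosing $\hat Z_p$ from $(F_p,\hat Z_{p-1})$ for which the following event has probability at least $\exp(-(\mathcal I+\ln2)/(1-\delta))$: every triple $(F_p,\hat Z_{p-1},\hat Z_p)$ is in the support of $(F_p,Z_{p-1},Z_p)$, and $(F_P,\hat Z_{P-1})\in\mathcal G$.*

*Proof.* Draw $\hat Z_p$ from the conditional law of $Z_p$ given $(F_p,Z_{p-1})$, evaluated at $(F_p,\hat Z_{p-1})$. Act arbitrarily if this is undefined. Let $\mathbb P$ be the resulting joint law.

Define a second law $\mathbb Q$ using the same rule, but drawing $F_{p+1}$ from its conditional law given $(F_p,Z_p)$, evaluated at $(F_p,\hat Z_p)$. By induction, under $\mathbb Q$ the triples $(F_p,\hat Z_{p-1},\hat Z_p)$ and $(F_p,\hat Z_p,F_{p+1})$ have the same laws as their unhatted versions.

The event $A$ in the statement therefore has $\mathbb Q(A)\ge1-\delta$. The chain rule gives $\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathcal I$. Data processing, applied to the indicator of $A$, gives $\mathcal I\ge\mathbb Q(A)\ln(1/\mathbb P(A))-\ln2$. □

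**Lemma 4.** *There is a strategy that captures every non-repetitive path by round $3mh'+1$ with probability $\Omega(K^{-1}\sqrt{L/N})$.*

*Proof.* Let $P=3m$. Let $F_p$ list the samples with $sh\le ph'+1$, which are known when the first move of phase $p$ is made.

Consider the game in which the evader chooses the value of $F_P$ from a non-repetitive path. The pursuer chooses a destination landmark for each phase as a function of $F_p$, moves toward it along a fixed shortest path, and wins if it has an ambush. This game is finite. By the minimax theorem, it suffices to win with the stated probability against an arbitrary *known* distribution of $F_P$. Extend the samples forever by repeating the last one, and extend $F_p$ accordingly.

**Entropy estimates.** Give sample $s$ the *label* $Y_s=(y_s,j_s)$. The labels along any path are distinct. Let $\lambda=1-1/L$, and let $\tau$ be independent of the path, with $\Pr(\tau=i)=\lambda^i/L$ for $i\ge0$. Define

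$$e(a,p)=H(Y_{a+\tau}\mid F_p)-\ln L+1.$$

These numbers are uniformly bounded. They are positive, since every conditional atom of $Y_{a+\tau}$ is at most $1/L$. We claim that

$$e(a,p)\ge\lambda^{a'-a}e(a',p)\qquad\text{for }a\le a'.\tag{1}$$

Condition on $F_p$. Let $\mu,\mu'$ be the laws of $Y_{a+\tau},Y_{a'+\tau}$, and let $\theta=\lambda^{a'-a}$. Memorylessness gives $\theta\mu'\le\mu\le1/L$ pointwise. The derivative of $-x\ln x$ is at least $\ln L-1$ on $(0,1/L]$. Hence $H(\mu)\ge\theta H(\mu')+(1-\theta)(\ln L-1)$, and averaging proves (1).

Let $a_p=\lfloor(p+1)h'/h\rfloor+1$ be the index of the first sample after phase $p$, and write $e_p=e(a_p,p)$. Note that $a_0=2$. For $j=j_{2+\tau}$, non-repetitiveness gives

$$\mathbb E\ln j\le\ln2+\frac{g\ell}{L}\ln(m+1)+\lambda^{m-1}\ln(m+L+1)=O(1).$$

Here the last term bounds the contribution of $2+\tau>m$, by Jensen's inequality. Comparison with the distribution $1/(j(j+1))$ gives $H(j)\le\mathbb E\ln(j(j+1))=O(1)$. Therefore

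$$e_0\le\ln(N/L)+O(1)\le g.\tag{2}$$

Choose $q\ge0$ minimizing $e_q+q/L$. Then

$$q\le m,\qquad e_q\le e_0,\qquad e_p\ge e_q-(p-q)/L\quad\text{for all }p.\tag{3}$$

**The clairvoyant.** Let $r=q+\ell$ and $\sigma_p=a_r+\tau-\max\{p-r,0\}$. For $p<q$, let $Z_p$ be constant. For $p\ge q$, say that the clairvoyant is *running* while $\sigma_p\ge a_p$, and in that case set $Z_p=Y_{\sigma_p}$. Thus it travels to a future sample and then retraces the samples in reverse.

Let $p^*\ge r$ be the last running phase, so that $a_{p^*}\le\sigma_{p^*}\le a_{p^*+1}$. In the Euclidean case put $s=\sigma_{p^*}$. In the graph case put $s=a_{p^*}=p^*+2$. Either way, $y_{\sigma_{p^*}}$ covers $y_s$, and sample $s$ is taken after phase $p^*$. For all $p>p^*$, let $Z_p$ be the *record* $(p^*,s,y_s)$.

Let $\mathcal G$ consist of the pairs in which $Z_{P-1}$ is a record $(p^*,s,y)$, and sample $s$ appears in $F_P$ with value $y$. If $\tau<m$, then $p^*\le r+\tau<2m+\ell$, and the pair is in $\mathcal G$. So we may take $\delta=e^{-g}$.

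The real pursuer uses the rule of Lemma 3. It heads for the landmark of $\hat Z_p$ when that is a label, and waits once it holds a record. On the event in Lemma 3, it reaches its first destination by the end of phase $r$, and each later destination is within $h'$ moves of the previous one. It then waits, in time, on a landmark covering the recorded sample. This is an ambush, so it remains to bound $\mathcal I$.

**The cost of imitation.** The clairvoyant's status in a phase $p\ge q$ is either "running" or the pair $(p^*,s)$. It is determined by $Z_p$. It is also a function of $\tau$, and hence independent of the path. We may therefore condition on it in each term of $\mathcal I$.

For fixed $(p^*,s)$, the terms with $p>p^*$ telescope to at most $H(y_s\mid F_{p^*+1})\le\ln K$. Indeed, in the graph case $F_{p^*+1}$ contains $y_s$. In the Euclidean case, sample $s$ is taken at most $h'+2h\le4h$ rounds after the last sample in $F_{p^*+1}$.

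The terms with $q\le p<r$ telescope to $e(a_r,q)-e_r$.

For $p\ge r$, the clairvoyant is running with probability $u_p=\lambda^{p-r+a_p-a_r}$. Given this event, $\sigma_p-a_p$ has the law of $\tau$. By (1), the running part of term $p$ is

$$u_p\big(e_p-e(a_p,p+1)\big)\le u_pe_p-\lambda^{-1}u_{p+1}e_{p+1}.$$

The left side is nonnegative, so we may sum over all $p\ge r$. Since $u_r=1$ and $\lambda^{-1}-1\ge1/L$, we obtain

$$\mathcal I\le\ln K+e(a_r,q)-\frac1L\sum_{i\ge1}u_{r+i}\,e_{r+i}.\tag{4}$$

By (1)–(3), $e(a_r,q)\le\lambda^{-2\ell}e_q\le e_q+O(1)$. Also $\lambda^{(2+\gamma)i+1}\le u_{r+i}\le\lambda^i$, which gives

$$\frac1L\sum_{i\ge1}u_{r+i}\ge\frac{\lambda^4}{2+\gamma}\ge\frac12-O(g^{-2}),\qquad\frac1L\sum_{i\ge1}u_{r+i}\frac{i+\ell}{L}\le2.$$

Substituting these bounds and (3) into (4), and then using (2),

$$\mathcal I\le\ln K+\tfrac12e_q+O(1)\le\ln K+\tfrac12\ln(N/L)+O(1).$$

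This is $O(g)$, so division by $1-e^{-g}$ adds only $O(1)$. Lemma 3 completes the proof. □

**Theorem 1.** *On a graph with $N$ states and diameter $D$, Algorithm 1 captures every fixed path in expected time $C=O(\sqrt{ND}\log^5N)$. On a subset of $\mathbb R^n$ with travel diameter $D$, it does so in expected time $C=\tilde O(D^{(n+1)/2})$. In each case $\mathcal R(S)=O(\Psi(C))$.*

*Proof.* Each attempt lasts $O(mh')$ rounds. Whatever happened earlier, it succeeds with probability $\Omega(\min\{g^{-2},K^{-1}\sqrt{L/N}\})$, by Lemmas 2 and 4. The expected time is therefore $O(g^5\ell h'+Kg^2h'\sqrt{N\ell})$. Substitute the parameters, using $D\le N$ in the graph case, and apply Lemma 1. □

## 5. Lower Bound

We now show that no algorithm does substantially better on general graphs, whether or not it is based on pursuit. We need a network with few short routes between any two points. A walk is *non-backtracking* if it never uses the same edge twice in succession.

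**Lemma 5.** *Let $W$ be large and $R=\lfloor\log_2(W/\ln^4W)\rfloor$. There is a connected cubic bipartite multigraph $H$, with at most $W$ vertices on each side and diameter $O(\log W)$, in which any two vertices (possibly equal) are joined by at most $Q=O(\log^9W)$ non-backtracking walks of length at most $R$.*

*Proof.* Join two sets of $W$ vertices by three independent uniform perfect matchings, each with its own color. A non-backtracking walk is specified by its start and a color word with no immediate repetition. Three properties hold with probability $1-o(1)$.

*Every component has diameter $O(\log W)$.* For a small constant $c$, the probability that some set of $a\le cW$ vertices on one side has at most $3a/2$ neighbors is at most

$$2\sum_{1\le a\le cW}\binom Wa\binom W{\lfloor3a/2\rfloor}\Big(\frac{3a}{2W}\Big)^{3a}\le2\sum_{1\le a\le cW}O(a/W)^{a/2}=o(1).$$

Otherwise all balls of some radius $O(\log W)$ have at least $cW$ vertices. At most $2/c$ such balls can be disjoint, which bounds the length of every shortest path.

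*For all $u,v$, the non-backtracking walks of length at most $R$ from $u$ to $v$ together visit $O(\log^2W)$ vertices.* Let $\kappa=\lceil3\log_2W\rceil$. Fix $u$, $v$ and $\kappa$ words, and expose edges as the words are traced from $u$. Suppose each walk ends at $v$ and uses an edge absent from the earlier walks. The last edge it exposes must lead to $v$ or to a vertex already seen. Given the earlier walks, this has probability at most $R(\kappa R+2)/(W-\kappa R)$. A union bound gives

$$4W^2\Big(\frac{3\cdot2^RR(\kappa R+2)}{W-\kappa R}\Big)^\kappa\le4W^22^{-\kappa}=o(1).$$

So greedy selection covers all edges of these walks with fewer than $\kappa$ of them.

*For each $u$, the walks from $u$ of length at most $\rho=\lceil R/5\rceil$ form a subgraph with at most one cycle.* This is a standard estimate (cf. Lubetzky & Sly, 2010). Each of the $O(2^\rho)$ exposed edges closes a cycle with conditional probability $O(2^\rho/W)$. Two do so with probability $O(16^\rho/W^2)=o(1/W)$.

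In a graph with at most one cycle, at most two non-backtracking walks share their endpoints and length. Cut a walk from $u$ to $v$ of a given length into five pieces of prescribed lengths at most $\rho$. There are $O(\log^8W)$ choices for the four cut vertices, and then at most $2^5$ walks. Sum over lengths, and let $H$ be any component. □

Join two copies $H_1,H_2$ of $H$ by a path of $2R+2$ edges, the *bridge*, and call the result $G$. For $w\ge2$, form $G_w$ by replacing every edge with a path of $w$ edges. This graph has $O(Ww)$ states and diameter $O(w\log W)$.

**Lemma 6.** *Let $J_0=\lfloor2^{R/2}/(8Q)\rfloor=\Omega(\sqrt W/\log^{11}W)$. If $T\ge4\operatorname{diam}(G_w)$, then $\mathcal R(G_w)=\Omega(\Psi(J_0w))$.*

*Proof.* Let $J=\min\{J_0,\lfloor T/(2w)\rfloor\}$ and $B=Jw$. For large $W$,

$$B\ge\min\{J_0w,T/4\}\ge\operatorname{diam}(G_w).$$

Play $E=\lfloor T/(2B)\rfloor$ epochs of $2B$ rounds, with zero payoffs in any remaining rounds. Split the epochs into $\kappa=\min\{E,\lfloor\log_2k\rfloor\}$ groups of nearly equal size. Create one expert for each way of assigning $H_1$ or $H_2$ to every group, adding duplicates to reach $k$.

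In the first half of an epoch, payoffs are zero and each expert walks to a fixed vertex of its assigned copy. In the second half, the experts assigned to $H_i$ move together at full speed along a fresh, uniformly random non-backtracking walk in $H_i$. Call them *walker $i$*. An independent fair coin declares one walker lucky. A move pays $b$ if it ends on the lucky walker, $0$ if it ends on the other walker, and $-b$ otherwise. All this randomness is drawn before play.

We claim that any algorithm earns at most $bB/2$ per epoch in expectation. Measure distance in edges of $G$, and time in *stages* of $w$ rounds from the middle of the epoch. At time $0$, the algorithm is more than $R$ from one of the copies, say $H_2$, and its position is independent of the coin. If walker 1 is lucky, it earns at most $bB$. So it suffices to show that its expected payoff is at most zero when walker 2 is lucky. Condition on this case and on the history up to time $0$.

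**A potential.** View the universal cover of $G$ as a tree with edges of unit length. Lift the route of walker 2 to a path $x_0,x_1,\dots,x_J$, and root the tree at $x_0$. Call the lifts of the algorithm's route *ghosts*. At every time there is exactly one ghost on each preimage of the algorithm's position. A ghost travels at most distance one per stage.

A ghost is *ahead* at time $j$ if it lies in the subtree rooted at $x_j$. If it is ahead and at distance $z\le R$ from $x_j$, give it weight $2^{-z/2}$. Otherwise give it weight zero. Let $\Phi_j$ be the total weight, so $\Phi_0=0$.

Suppose that at time $j$ a ghost is neither at $x_j$ nor in the branch at $x_j$ containing $x_{j+1}$. It must pass through $x_j$ to follow the walker, so it stays strictly behind. It does not meet the walker during that stage, and is not ahead at time $j+1$.

Let $\nu$ be the first integer time at which some ghost is ahead and within distance 2, or $J$ if there is no earlier such time. The algorithm does not meet walker 2 in the first $\nu$ stages. If $\nu<J$, then $\Phi_\nu\ge1/2$.

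**Its growth.** Let $j<\nu$. A ghost of positive weight keeps a positive weight only if the walker chooses its branch, which has conditional probability at most $1/2$. Its distance then falls by at most 2, so its weight at most doubles. The expected total weight of these ghosts does not increase.

A ghost that acquires positive weight was ahead and farther than $R$. Its new weight is at most $2\cdot2^{-R/2}$. There are at most $2Q$ such ghosts. To see this, first suppose that the algorithm is on an edge of $H_2$. Each ghost within $R$ of $x_{j+1}$ then gives a distinct non-backtracking walk of length at most $R$ from the walker to an endpoint of that edge. These walks stay in $H_2$, because one that enters the bridge cannot return in time. If the algorithm is on the bridge, use walks to the foot of the bridge instead. If it is farther than $R$ from $H_2$, there are no such ghosts.

Let $V$ count those of the first $\nu$ stages that end with the algorithm within $R$ of $H_2$. Summing the expected increments gives

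$$\tfrac12\Pr(\nu<J)\le\mathbb E\Phi_\nu\le4Q\,2^{-R/2}\,\mathbb EV\le\frac{\mathbb EV}{2J}.$$

Throughout each counted stage the algorithm is outside $H_1$ and off walker 2, so it loses $bw$. It can collect positive payoff only if $\nu<J$, and then at most $bJw$. Its expected payoff is thus at most $bw\,(J\Pr(\nu<J)-\mathbb EV)\le0$. This proves the claim.

**The best expert.** In each group, the best expert is assigned to the copy that is lucky more often. The expected absolute deviation of $a$ fair coin tosses from their mean is $\Omega(\sqrt a)$. The best expert therefore earns $bB\,(E/2+\Omega(\sqrt{E\kappa}))$ in expectation. The expected regret is

$$\Omega(bB\sqrt{E\kappa})=\Omega(\Psi(B))=\Omega(\Psi(J_0w)),$$

and some fixed outcome of Nature's randomness attains this. □

**Theorem 2.** *There is a constant $C_0$ such that the following holds for $N\ge2$, $C_0\ln N\le D\le N$ and $T\ge4D$. The maximum of $\mathcal R(S)$ over graphs with at most $N$ states and diameter at most $D$ is*

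$$\tilde\Theta\Big(b\min\big\{T,\;(ND)^{1/4}\sqrt{T\ln k}\big\}\Big).$$

*The lower bound holds on graphs of maximum degree four.*

*Proof.* The upper bound is Theorem 1. For a small constant $c$, take $w=\lfloor cD/\ln N\rfloor$ and $W=\lfloor cN/w\rfloor$. If $C_0$ is large, then $w\ge2$ and $W\ge\ln N-1$ is large. The graph $G_w$ meets the size and diameter limits, and $J_0w=\Omega(\sqrt{ND}/\log^{12}N)$. Apply Lemma 6. □

## 6. Application: Non-Convex Regions

On a subset of $\epsilon\mathbb Z^n$, a move of length at most $\epsilon$ either stays put or follows a lattice edge. So it suffices to find $G_w$ as an induced subgraph of $\mathbb Z^n$, with $w$ small.

**Lemma 7.** *Let $n\ge3$ and let $M$ be even. Let $G$ be a bipartite multigraph of maximum degree at most four, with at most $M^{n-1}/4$ vertices on each side. Then $G_w$ is isomorphic to an induced subgraph of $\mathbb Z^n$ for $w=20+2(2n-3)(9M+7)$.*

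*Proof.* Call the last coordinate the height, and call the points of $\{4,8,\dots,4M\}^{n-1}$ *terminals*. A permutation of the terminals is *axial* if it preserves every line parallel to some fixed axis.

Every permutation is a product of $2n-3$ axial ones, in a fixed order of axes. To see this, form a bipartite multigraph with one edge for each terminal, joining its source line to its target line, both parallel to the first axis. This multigraph is $M$-regular, so König's theorem gives a proper edge coloring with $M$ colors. Move each terminal along its line to the position given by its color. Route within the resulting hyperplanes by induction, and finish with another move along the first axis.

We realize an axial permutation by vertex-disjoint lattice paths in a slab of height $M+1$. For each line, let $x$ be the coordinate along it, $y$ the offset in a second horizontal coordinate, and $z$ the height. If terminal $i$ on the line goes to terminal $i'$, put $x_i=4M+2i+2i'$ and join the following points by straight segments:

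$$(4i,0,0),\ (4i,0,i),\ (4i,1,i),\ (x_i,1,i),\ (x_i,2,i),$$
$$(4i',2,i),\ (4i',3,i),\ (4i',3,M+1),\ (4i',0,M+1).$$

Each path has length exactly $9M+7$. Paths from one line have different values of $x$ at offsets 0 and 3 and at the top level, and different heights elsewhere. Paths from different lines are disjoint because the lines are spaced four apart. Stacking $2n-3$ slabs therefore realizes any permutation by disjoint paths of equal length.

Group the terminals into $2\times2$ squares. One level below the stack, put each left vertex of $G$ at the center of its own square. Relative to that center, the path $(0,0)\to(2,0)\to(2,2)$ and its three rotations reach the four corners disjointly. One upward step connects each corner to the stack. Place the right vertices above the stack in the same way.

Choose a permutation realizing the edges of $G$, and delete unused paths. Every edge of $G$ is now a path of length $10+(2n-3)(9M+7)$.

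Finally, double all coordinates and insert the midpoint of every edge used. No two doubled points are adjacent, and no two midpoints are adjacent. Each midpoint is adjacent to just its own two doubled endpoints. The subgraph is therefore induced. □

**Theorem 3.** *Fix $n\ge3$, let $D$ be sufficiently large, and let $T\ge4D$. The supremum of $\mathcal R(S)$ over all $S\subset\mathbb R^n$ with travel diameter at most $D$ is*

$$\tilde\Theta\Big(b\min\big\{T,\;D^{(n+1)/4}\sqrt{T\ln k}\big\}\Big).$$

*The lower bound holds on a finite subset of $\epsilon\mathbb Z^n$.*

*Proof.* The upper bound is Theorem 1. For a small constant $c_n$, take $M=2\lfloor c_nD/\ln D\rfloor$ and $W=\lfloor M^{n-1}/12\rfloor$. The graph $G$ of Section 5 is bipartite, has maximum degree four, and has at most $3W$ vertices on each side. Lemma 7 embeds $G_w$ with $w=\Theta_n(M)$. Its diameter is $O(w\log W)\le D$, and

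$$J_0w=\tilde\Omega\big(M^{(n-1)/2}\cdot M\big)=\tilde\Omega\big(D^{(n+1)/2}\big).$$

Scale by $\epsilon$ and apply Lemma 6. □

Dworkin et al. also consider regions that grow with the horizon. Theorem 3 locates the threshold without convexity. Fix $k$ and $n\ge3$, and let $D=T^\beta$ with $0<\beta<1$. Sublinear regret is achievable in every region if $\beta<2/(n+1)$. Some regions force linear regret if $\beta>2/(n+1)$.

## 7. Future Work

In the plane, Theorem 1 gives capture time $\tilde O(D^{3/2})$, but our construction needs a third dimension for wires to cross. We suspect that the planar answer is close to $D$. Our hard regions are discrete and use general state-dependent payoffs, so the lower bound does not cover smooth domains or the linear payoffs of trading. Lemma 4 obtains its strategy from the minimax theorem, and an efficient version would be useful. Finally, that lemma runs the evader's path backwards, so machines with irreversible moves need a different argument.
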